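\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assu}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Th}{\widehat{\mathcal{T}}}
\newcommand{\Kcv}{\widehat{K}_{\rm CV}}
\newcommand{\Kmin}{\widehat{K}_{\rm min}}
\newcommand{\xtr}{\xi^{\rm tr}}
\newcommand{\xte}{\xi^{\rm te}}
\newcommand{\Gh}{\widehat{\Gamma}}

\title{A Short Proof of Overestimation Control for\\ Cross-Validated Change-Point Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation can select too many change-points. Chen, Jia, Wang and Zou bounded the excess, with asymptotic confidence $1-\alpha$, by a margin computed from bootstrap tests. Their proof imports a high-dimensional central limit theorem, together with comparison, anti-concentration and deviation inequalities. We give a short proof that imports none of these and needs a weaker moment condition. Its main step is one Taylor expansion, with no truncation. The original argument treats the validation loss differences as having a common mean. In that case our proof is elementary and covers every $\alpha\in(0,1)$. For arbitrary means, one application of Ehrhard's inequality gives the theorem for every $\alpha<1/2$, and an example shows that the unrestricted statement is false for every $\alpha\geq1/2$.
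\end{abstract}

\section{Introduction}

How many segments a data sequence should be cut into is a basic question of change-point analysis, and most algorithms answer it only after a threshold or a penalty has been supplied. \citet{zou} replaced this tuning by cross-validation on the odd- and even-indexed observations. The resulting estimate $\Kcv$ may exceed the true number $K_n$ of change-points. Building on \citet{lei}, \citet{chen} attached to it a margin $U$, obtained from a sequence of model comparisons. Their main theorem states that
\[
\PP(\Kcv-K_n>U)\leq\alpha+o(1).
\]
An earlier guarantee against overestimation, for a multiscale estimator, is due to \citet{frick}.

The theorem reduces quickly to the validity of a one-sided, studentized multiplier bootstrap test in growing dimension, and the difficulty lies there. \citet{chen} combine a truncation argument and Bernstein's inequality with the central limit theorem of \citet{cck13}, the Gaussian comparison and anti-concentration theorems of \citet{cck15}, and three maximal and deviation inequalities from \citet{cck19}. We know of no other proof. Recent work obtains much finer approximations for centered summands, by longer arguments \citep{cckk26,wu26}.

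The heaviest of these ingredients is the central limit theorem. A plain third-order expansion gives a short version of it \citep[Appendix I of the arXiv version]{cck13}. However, the error then involves the third moment of the largest coordinate, and the bound that follows from the assumed fourth moment is too weak. The usual remedy is to truncate the summands and to show that the derivatives of a smoothed maximum are stable under small shifts.

Our aim is a proof of the whole theorem that avoids this machinery. The key step is to expand every leave-one-out term around the \emph{full} interpolated sum, and to carry the expansion one order further. All terms then share one base point, so the cubic terms can be added before they are estimated, and the Cauchy--Schwarz inequality controls their sum. The remainder is exactly the assumed fourth moment.

The smoothing and the interpolation are standard \citep{chatterjee,cck13,cck15}. The closest precedent for our expansion is Theorem 4.1 of \citet{cck14}, which also works with empirical second and third moments, but uses stability and has a truncated remainder. Higher-order expansions for maxima appear in \citet{deng}. To handle loss differences with unequal means, which the original proof does not address, we use a Gaussian comparison of \citet{fogarty}. Further credits accompany the lemmas.

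The contributions of this paper are the following.
\begin{itemize}
\item A direct proof: One interpolation identity gives both the Gaussian approximation and the bootstrap approximation, and a translation of Gaussian measure gives anti-concentration. No truncation, stability estimate or deviation inequality beyond those of Markov and Chebyshev is needed.
\item Weaker conditions: We use only one of the three moment quantities of \citet{chen}, with no polynomial slack. The number of bootstrap draws may grow arbitrarily slowly.
\item The exact range of levels: Under the original hypotheses the theorem holds for every $\alpha<1/2$ and can fail for every $\alpha\geq1/2$. It holds at all levels when the means are equal or nearly so. The only non-elementary result we quote is Ehrhard's inequality, which serves solely to remove this restriction on the means.
\end{itemize}

Notation. The Euclidean norm is $\|\cdot\|$, and $\max x$ is the largest coordinate of a vector $x$. For vectors, matrices and tensors, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_1$ is the sum of the absolute entries, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We write $Z_A$ for an $N(0,A)$ vector, $A\preceq A'$ when $A'-A$ is positive semidefinite, and $\Phi$ for the standard normal distribution function. For sequences $x,y$ of length $N$ and cut points $\mathcal{T}=(\tau_1,\ldots,\tau_r)$, with $0=\tau_0<\tau_1<\cdots<\tau_{r+1}=N$, let $\bar x_j$ and $\bar y_j$ be the averages over $(\tau_j,\tau_{j+1}]$, and put
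\[
\mathcal{C}_{xy}(\mathcal{T})=\sum_{j=0}^r(\tau_{j+1}-\tau_j)\,\bar x_j^\top\bar y_j,\qquad \mathcal{C}^2_x=\mathcal{C}_{xx}.
\]

\section{Methodology}

We recall the setting and the sample-splitting procedure of \citet{chen}.

\subsection{The problem}

We observe $n=2N$ independent random vectors in $\R^d$ whose mean is piecewise constant with $K_n$ changes. An upper bound $p_n\geq K_n$ is given, with $2\leq p_n<N$. Splitting by the parity of the index gives training and validation samples
\[
\xtr_i=\mu_i+\varepsilon_i^{\rm tr},\qquad \xte_i=\mu_i+\varepsilon_i^{\rm te},\qquad i=1,\ldots,N,
\]
with independent centered errors. As in \citet{chen}, the two samples are taken to share one mean sequence $\mu$. If a change separates an odd--even pair, our results hold with $\mu$ read as the mean of the validation sample.

For each $r\leq p_n$, an algorithm applied to $\xtr$ returns $r$ cut points $\Th_r$. The fitted value $\widehat\mu_{r,i}$ is the training average over the segment that contains $i$. The task is to bound $\Kcv-K_n$ from above at a fixed level $\alpha\in(0,1)$.

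\subsection{Testing procedure}

For $s>r$, the validation loss differences are
\[
\delta^{(i)}_{r,s}=\|\xte_i-\widehat\mu_{r,i}\|^2-\|\xte_i-\widehat\mu_{s,i}\|^2,\qquad i=1,\ldots,N.
\]
Let $\widehat\Delta_{r,s}$ and $\widehat\sigma^2_{r,s}$ be their sample mean and variance. With independent standard normal multipliers $e_{b,i}$, the statistic for model $r$ and its bootstrap copies are
\[
\D=\max_{s>r}\frac{\sqrt N\,\widehat\Delta_{r,s}}{\widehat\sigma_{r,s}},\qquad
\D_b=\max_{s>r}\frac{\sum_i e_{b,i}(\delta^{(i)}_{r,s}-\widehat\Delta_{r,s})}{\sqrt N\,\widehat\sigma_{r,s}},\quad b=1,\ldots,B.
\]
Model $r$ is rejected when $\D$ exceeds
\[
c_{r,\alpha}=\inf\Big\{t:\ B^{-1}\sum_{b=1}^B\mathbf{1}(\D_b>t)\leq\alpha\Big\}.
\]
The decision is the same whether the sample variance has divisor $N$ or $N-1$, and any convention may be used when it vanishes. Let $\Kmin$ be the first $r$ that is not rejected, where $r=p_n$ is never rejected, and set $U=\Kcv-\Kmin$.

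The proof in \citet{chen} takes $c_{r,\alpha}$ to be the exact conditional quantile, a case we denote by $B=\infty$. We allow either $B=\infty$ or $B\to\infty$ at any rate.

\section{Theoretical analysis}

Define $\Delta_{r,s}=\E(\widehat\Delta_{r,s}\mid\xtr)$, $\sigma_{r,s}^2=\E(\widehat\sigma^2_{r,s}\mid\xtr)$ and $\eta^{(i)}_{r,s}=(\delta^{(i)}_{r,s}-\Delta_{r,s})/\sigma_{r,s}$. As in \citet{chen}, the last definition presupposes $0<\sigma_{r,s}<\infty$.

\begin{assu}[Fourth moment]\label{assu}
With $B_n^4=\max_{i,r}\E\max_{s>r}|\eta^{(i)}_{r,s}|^4$, we have $B_n^2\log^{7/2}p_n=o(n^{1/2})$.
\end{assu}

Assumption 1 of \citet{chen} asks for a finite moment of some order above two and, for some $\nu\in(0,1/2)$,
\begin{equation}\label{orig}
(M_{n,3}^3\vee M_{n,4}^2\vee B_n)^2\log^{7/2}p_n\leq Cn^{1/2-\nu},\qquad M_{n,k}^k=\max_{i,\,r<s}\E|\eta^{(i)}_{r,s}|^k.
\end{equation}
This implies Assumption~\ref{assu}, whether the moments in \eqref{orig} are read unconditionally or conditionally on $\xtr$. To measure how far the loss differences are from having a common mean, put
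\[
\rho_r=\max_{s>r}\frac1N\sum_{i=1}^N\{\E(\eta^{(i)}_{r,s}\mid\xtr)\}^2,\qquad \rho_{p_n}=0.
\]

\begin{thm}\label{main}
Suppose that Assumption~\ref{assu} holds and that, almost surely, for all $s>K_n$,
\begin{equation}\label{variation}
\{\mathcal{C}^2_{\xtr}(\Th_{K_n})-\mathcal{C}^2_{\xtr}(\Th_s)\}-2\{\mathcal{C}_{\mu\xtr}(\Th_{K_n})-\mathcal{C}_{\mu\xtr}(\Th_s)\}\leq0.
\end{equation}
Then $\PP(\Kcv-K_n>U)\leq\alpha+o(1)$ in each of the following cases:
\begin{itemize}
\item[(i)] $0<\alpha<1/2$;
\item[(ii)] $0<\alpha<1$, and $\rho_{K_n}\log^2p_n\to0$ in probability.
\end{itemize}
\end{thm}

\begin{rem}
Condition \eqref{variation} is the one imposed in Theorem 1 of \citet{chen}, which is stated with no restriction on $\alpha$. The proof there uses a single matrix both as the covariance of the normalized sum and as the target of the sample correlation matrix. This is justified when $\E(\delta^{(i)}_{r,s}\mid\xtr)$ does not depend on $i$, that is, when $\rho_r=0$, and case (ii) includes that situation. In general these means vary with $i$, and the sample covariance picks up their variation. An inflated covariance makes a one-sided test conservative at levels below $1/2$, which gives case (i). The next proposition shows that this range cannot be enlarged.
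\end{rem}

\begin{pro}\label{counter}
Let $B=\infty$. There are univariate models with $K_n=1$ and $p_n=2$, and an algorithm, for which the $\eta^{(i)}_{r,s}$ are uniformly bounded, \eqref{orig} and \eqref{variation} hold, and $\PP(\Kcv-K_n>U)\to1$ for every $\alpha\in[1/2,1)$, as $n\to\infty$ through multiples of $16$.
\end{pro}

Theorem~\ref{main} therefore establishes the original statement at every level at which it is true. Complete proofs are in the appendix.

\section{Discussion}

We have derived the overestimation bound from a fourth-moment condition by a direct argument. The change-point structure enters only in checking that model $K_n$ satisfies the null hypothesis, so the argument applies to other losses as well (Theorem~\ref{general}). The restriction $\alpha<1/2$ does not affect the levels used in practice, and \citet{chen} already impose it to obtain $U\geq0$.

We have not tried to optimize the $o(1)$ term. The algorithm in Proposition~\ref{counter} is artificial, and shows only that the stated hypotheses do not suffice for $\alpha\geq1/2$. Like the original theorem, ours concerns a single split. The multi-fold refinement lacks the conditional independence that we use and needs a separate analysis.

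\begin{thebibliography}{99}

\bibitem[Chatterjee(2005)]{chatterjee}
Chatterjee, S. 2005. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

\bibitem[Chen et~al.(2024)]{chen}
Chen, H.; Jia, Y.; Wang, G.; and Zou, C. 2024. Uncertainty quantification for data-driven change-point learning via cross-validation. In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}. arXiv:2312.11319.

\bibitem[Chernozhukov et~al.(2013)]{cck13}
Chernozhukov, V.; Chetverikov, D.; and Kato, K. 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics}, 41: 2786--2819. arXiv:1212.6906.

\bibitem[Chernozhukov et~al.(2014)]{cck14}
Chernozhukov, V.; Chetverikov, D.; and Kato, K. 2014. Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics}, 42: 1564--1597.

\bibitem[Chernozhukov et~al.(2015)]{cck15}
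Chernozhukov, V.; Chetverikov, D.; and Kato, K. 2015. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields}, 162: 47--70.

\bibitem[Chernozhukov et~al.(2019)]{cck19}
Chernozhukov, V.; Chetverikov, D.; and Kato, K. 2019. Inference on causal and structural parameters using many moment inequalities. \emph{Review of Economic Studies}, 86: 1867--1900.

\bibitem[Chernozhukov et~al.(2026)]{cckk26}
Chernozhukov, V.; Chetverikov, D.; Kato, K.; and Koike, Y. 2026. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

\bibitem[Chernozhukov and Koike(2026)]{ck26}
Chernozhukov, V.; and Koike, Y. 2026. Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

\bibitem[Deng and Zhang(2020)]{deng}
Deng, H.; and Zhang, C.-H. 2020. Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. \emph{Annals of Statistics}, 48: 3643--3671.

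\bibitem[D\"umbgen et~al.(2010)]{duembgen}
D\"umbgen, L.; van de Geer, S.; Veraar, M.; and Wellner, J. 2010. Nemirovski's inequalities revisited. \emph{American Mathematical Monthly}, 117: 138--160.

\bibitem[Ehrhard(1983)]{ehrhard}
Ehrhard, A. 1983. Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53: 281--301.

\bibitem[Fogarty(2026)]{fogarty}
Fogarty, C.~B. 2026. Gaussian comparison above the median. arXiv:2607.06874.

\bibitem[Frick et~al.(2014)]{frick}
Frick, K.; Munk, A.; and Sieling, H. 2014. Multiscale change point inference. \emph{Journal of the Royal Statistical Society, Series B}, 76: 495--580.

\bibitem[Lei(2020)]{lei}
Lei, J. 2020. Cross-validation with confidence. \emph{Journal of the American Statistical Association}, 115: 1978--1997.

\bibitem[Nazarov(2003)]{nazarov}
Nazarov, F. 2003. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807, 169--187. Springer.

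\bibitem[Wu et~al.(2026)]{wu26}
Wu, W.; Guo, X.; and Zhou, W.-X. 2026. Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.

\bibitem[Zou et~al.(2020)]{zou}
Zou, C.; Wang, G.; and Li, R. 2020. Consistent selection of the number of change-points via sample-splitting. \emph{Annals of Statistics}, 48: 413--439.

\end{thebibliography}

\appendix

\section{General results}

Theorem~\ref{main} follows from a statement about a single test. Here the loss may be arbitrary: we use only that the vectors $(\delta^{(i)}_{r,s})_{s>r}$, $i=1,\ldots,N$, are independent given $\xtr$.

\begin{thm}\label{general}
Let $r=r_n<p_n$. Suppose that Assumption~\ref{assu} holds and that $\max_{s>r}\Delta_{r,s}/\sigma_{r,s}\leq a_n(n\log p_n)^{-1/2}$ almost surely, where $0\leq a_n\to0$. If (i) $\alpha<1/2$, or (ii) $\rho_r\log^2p_n\to0$ in probability, then $\PP(\D>c_{r,\alpha})\leq\alpha+o(1)$.
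\end{thm}

Since $p_n\leq n$, the condition on $\Delta_{r,s}$ is implied by the one in Theorem 2 of \citet{chen}.

\section{Auxiliary lemmas}

In this section $C$ denotes absolute constants. For a dimension $q\geq1$, a number $h\in(0,1]$ and independent random vectors $Y_1,\ldots,Y_N$ in $\R^q$, put
\[
L=\log(3q)\geq1,\qquad w=h/\sqrt L,\qquad \kappa_Y^2=\sum_i\E\|Y_i\|_\infty^4.
\]

We use the smooth maximum $F(x)=\log\sum_je^{x_j}$, which lies between $\max x$ and $\max x+\log q$. Its gradient $\pi$ is a probability vector, and $\nabla\pi=\operatorname{diag}(\pi)-\pi\otimes\pi$. Since $\|\cdot\|_1$ is multiplicative under tensor products, Leibniz's rule gives
\[
\|\nabla^{k+1}\pi\|_1\leq\|\nabla^k\pi\|_1+\sum_{l=0}^k\binom kl\|\nabla^l\pi\|_1\|\nabla^{k-l}\pi\|_1.
\]
Hence, in every dimension,
\begin{equation}\label{softmax}
\|\nabla^2F\|_1\leq2,\qquad\|\nabla^kF\|_1\leq C\quad(1\leq k\leq4).
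\end{equation}

The first lemma is Nemirovski's inequality, proved by the usual smoothness argument; see \citet{duembgen}.

\begin{lemma}\label{nem}
If the $Y_i$ are centered, then $\E\|\sum_iY_i\|_\infty\leq2\{\log(2q)\sum_i\E\|Y_i\|_\infty^2\}^{1/2}$. Whether or not they are centered, $Q=\sum_iY_iY_i^\top$ satisfies $\E\|Q-\E Q\|_\infty\leq6\kappa_Y\sqrt L$.
\end{lemma}

\begin{proof}
By \eqref{softmax}, $F(x+y)\leq F(x)+\langle\pi(x),y\rangle+\|y\|_\infty^2$. Apply this in $\R^{2q}$, starting from $0$ and adding the vectors $\lambda(Y_i,-Y_i)$ one at a time. The linear terms have mean zero, so
\[
\lambda\,\E\Big\|\sum_iY_i\Big\|_\infty\leq\log(2q)+\lambda^2\sum_i\E\|Y_i\|_\infty^2.
\]
Optimizing over $\lambda>0$ gives the first claim. The second is the first in dimension $q^2$, because $\log(2q^2)\leq2L$ and $\E\|Y_iY_i^\top-\E Y_iY_i^\top\|_\infty^2\leq4\E\|Y_i\|_\infty^4$.
\end{proof}

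The next lemma is the main step. Part (a) is the familiar Gaussian interpolation bound \citep{chatterjee,cck15}, which we obtain on the way to part (b).

\begin{lemma}\label{interp}
Let $t\in\R$.
\begin{itemize}
\item[(a)] For any $q\times q$ covariance matrices $A$ and $\Sigma$,
\[
\PP(\max Z_A>t+2w)\leq\PP(\max Z_\Sigma>t)+Ch^{-2}L^2\|A-\Sigma\|_\infty.
\]
\item[(b)] If the $Y_i$ are centered and $S=\sum_iY_i$ has covariance $\Sigma$ with $\|\Sigma\|_\infty\leq1$, then
\[
\PP(\max S>t+2w)\leq\PP(\max Z_\Sigma>t)+Ch^{-4}L^{7/2}\kappa_Y.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let
\[
f(x)=\psi\{L^{-1}F(Lx/w)-t/w\}.
\]
The argument of $\psi$ exceeds $(\max x-t)/w$ by an amount in $[0,1]$. Together with \eqref{softmax} and the chain rule, this gives
\begin{equation}\label{test}
\mathbf{1}(\max x>t+2w)\leq f(x)\leq\mathbf{1}(\max x>t),\qquad
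\|\nabla^kf\|_1\leq\frac CL\Big(\frac Lw\Big)^k=\frac{CL^{3k/2-1}}{h^k}
\end{equation}
for $1\leq k\leq4$. It thus suffices to bound $\E f(S)-\E f(Z_\Sigma)$, where $S=Z_A$ in part (a).

Take $Z_\Sigma$ independent of everything else and set $W=\theta S+\sqrt{1-\theta^2}\,Z_\Sigma$. It is enough to bound the derivative of $\E f(W)$ uniformly in $\theta\in(0,1)$. Gaussian integration by parts in $Z_\Sigma$ yields
\begin{equation}\label{deriv}
\frac{d}{d\theta}\E f(W)=\E\langle\nabla f(W),S\rangle-\theta\,\E\langle\nabla^2f(W),\Sigma\rangle.
\end{equation}
If $S=Z_A$, the first term on the right is $\theta\,\E\langle\nabla^2f(W),A\rangle$ for the same reason, and (a) follows.

For (b) we may assume $L^{7/2}\kappa_Y\leq1$, since otherwise the claim is trivial. The vector $W-\theta Y_i$ is independent of the centered vector $Y_i$, so $\E\langle\nabla f(W-\theta Y_i),Y_i\rangle=0$. Expanding this identity around $W$ gives
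\[
\E\langle\nabla f(W),Y_i\rangle=\theta\,\E\langle\nabla^2f(W),Y_i^{\otimes2}\rangle-\frac{\theta^2}2\E\langle\nabla^3f(W),Y_i^{\otimes3}\rangle+R_i,
\]
where $|R_i|\leq\sup_x\|\nabla^4f(x)\|_1\,\E\|Y_i\|_\infty^4$. The point $W$ does not depend on $i$, so we can sum over $i$ inside the inner products. With $Q=\sum_iY_iY_i^\top$, \eqref{test} and \eqref{deriv} give
\begin{equation}\label{three}
\Big|\frac{d}{d\theta}\E f(W)\Big|\leq\frac{C}{h^4}\Big\{L^2\,\E\|Q-\Sigma\|_\infty+L^{7/2}\,\E\Big\|\sum_iY_i^{\otimes3}\Big\|_\infty+L^5\kappa_Y^2\Big\}.
\end{equation}
By Lemma~\ref{nem}, $\E\|Q-\Sigma\|_\infty\leq6\kappa_Y\sqrt L$, and in particular $\E\|Q\|_\infty\leq7$. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_iY_i^{\otimes3}\Big\|_\infty\leq\max_j\sum_i|Y_{ij}|\,\|Y_i\|_\infty^2\leq\|Q\|_\infty^{1/2}\Big(\sum_i\|Y_i\|_\infty^4\Big)^{1/2},
\]
and the right side has mean at most $\sqrt7\,\kappa_Y$. Each term in the braces of \eqref{three} is therefore at most $CL^{7/2}\kappa_Y$.
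\end{proof}

Bounds of the following kind are due to \citet{nazarov} and \citet{cck15}; a sharp form is Theorem 1 of \citet{ck26}. Our proof is a finite-step version of the idea behind the first two: moving in the direction of the leading coordinate keeps that coordinate in the lead.

\begin{lemma}\label{shift}
Let $\Gamma$ be a $q\times q$ correlation matrix and $M=\max Z_\Gamma$. Then $M$ has no atoms, $\E|M|\leq\sqrt{2L}$, and $\PP(t<M\leq t+w)\leq2h$ for every $t$.
\end{lemma}

\begin{proof}
No coordinate has an atom, so $M$ has none. Jensen's inequality gives $e^{\lambda\E|M|}\leq2qe^{\lambda^2/2}$, and $\lambda=\sqrt{2L}$ yields the second claim.

Realize $M$ as $M(x)=\max_j\langle u_j,x\rangle$ under the standard Gaussian measure $\gamma$, with unit vectors $u_j$. Let $A_j$ be the set where $M>t$ and $j$ is the smallest maximizing index. Translation by $wu_j$ raises $\langle u_j,x\rangle$ by $w$ and every other $\langle u_k,x\rangle$ by at most $w$, so $j$ remains the smallest maximizing index. The sets $A_j+wu_j$ are thus disjoint subsets of $\{M>t+w\}$. A change of variables and $e^{-y}\geq1-y$ give
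\begin{align*}
\PP(M>t+w)\geq\sum_j\gamma(A_j+wu_j)&=\E\big\{\mathbf{1}(M>t)\,e^{-wM-w^2/2}\big\}\\
&\geq\PP(M>t)-w\,\E|M|-w^2/2.
\end{align*}
Finally, $w\,\E|M|+w^2/2\leq\sqrt2\,h+h/2\leq2h$.
\end{proof}

The last lemma handles unequal means and is not used in case (ii). It is a special case of Corollary 2.2 of \citet{fogarty}, and we reproduce the argument given there. It relies on the inequality of \citet{ehrhard}: for closed convex sets $J,J'\subset\R^q$ whose standard Gaussian measures lie in $(0,1)$,
\begin{equation}\label{ehr}
\Phi^{-1}\big[\gamma\{(J+J')/2\}\big]\geq\tfrac12\Phi^{-1}\{\gamma(J)\}+\tfrac12\Phi^{-1}\{\gamma(J')\}.
\end{equation}

\begin{lemma}\label{median}
Let $\Gamma$ be a correlation matrix and $0\preceq\Sigma\preceq\Gamma$. If $\PP(\max Z_\Gamma>t)<1/2$, then $\PP(\max Z_\Sigma>t)\leq\PP(\max Z_\Gamma>t)$.
\end{lemma}

\begin{proof}
Suppose first that $\Sigma$ is invertible, and let $J_y=\{x:\max(\Sigma^{1/2}x+y)\leq t\}$. Write $\gamma(J_{\pm y})=\Phi(a\pm v)$ with $a,v\in\R$. Since $(J_y+J_{-y})/2=J_0$, \eqref{ehr} gives $\Phi(a)\leq\gamma(J_0)$. The function $\Phi(a+v)+\Phi(a-v)$ increases in $a$ and, for $a\geq0$, is largest at $v=0$. Hence
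\[
\tfrac12\{\gamma(J_y)+\gamma(J_{-y})\}\leq\Phi(a\vee0)\leq\gamma(J_0)\vee\tfrac12.
\]
Averaging over $y\sim N(0,\Gamma-\Sigma)$ yields
\[
\PP(\max Z_\Gamma\leq t)\leq\PP(\max Z_\Sigma\leq t)\vee\tfrac12.
\]
For singular $\Sigma$, add $\lambda I$ to both matrices and let $\lambda\downarrow0$. The last inequality passes to the limit because $\max Z_\Gamma$ has no atoms and $(-\infty,t]$ is closed. Its left side exceeds $1/2$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{general}}

We find a threshold $t$, depending only on $\xtr$, which the critical value exceeds with probability near $1$ and the statistic exceeds with probability at most about $\alpha$.

\paragraph{Normalization.}
Let $q=p_n-r$, so that $L\leq3\log p_n$. For $s>r$ put
\[
v_s^2=\sum_i\E\{(\delta^{(i)}_{r,s}-\Delta_{r,s})^2\mid\xtr\},\qquad
X_{is}=\frac{\delta^{(i)}_{r,s}-\Delta_{r,s}}{v_s},\qquad m_s=\frac{N\Delta_{r,s}}{v_s}.
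\]
Let $X_i=(X_{is})_{s>r}$, $S=\sum_iX_i$, $Q=\sum_iX_iX_i^\top$ and $\Gh=Q-SS^\top/N$. Taking the divisor $N$ in the test, we have
\[
\D=\max_s\frac{S_s+m_s}{\Gh_{ss}^{1/2}},\qquad\text{and, given the data,}\qquad
\D_b\overset{d}{=}\max_s\frac{(Z_{\Gh})_s}{\Gh_{ss}^{1/2}}.
\]
Given $\xtr$, the $X_i$ are independent, $\Gamma=\E(Q\mid\xtr)$ is a correlation matrix, and $S$ has mean zero and covariance
\[
\Sigma=\Gamma-\sum_i\E(X_i\mid\xtr)\,\E(X_i\mid\xtr)^\top\preceq\Gamma.
\]
Write $\kappa^2=\sum_i\E(\|X_i\|_\infty^4\mid\xtr)$. The sample mean minimizes the sum of squared deviations, so $v_s^2\geq(N-1)\sigma_{r,s}^2\geq N\sigma_{r,s}^2/2$ with either divisor. Consequently,
\[
\E\kappa^2\leq4B_n^4/N,\qquad m_s\leq2a_n/\sqrt L,\qquad\|\Gamma-\Sigma\|_\infty\leq2\rho_r.
\]
By the hypotheses, we can choose a deterministic $h=h_n\to0$ so slowly that $Bh^2\to\infty$ and, with probability tending to one,
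\begin{equation}\label{good}
L^{7/2}\kappa\leq h^5,\qquad\max_sm_s\leq w,\qquad\text{and in case (ii) also }\ \|\Gamma-\Sigma\|_\infty\leq h^4/L^2.
\end{equation}
Fix a training sample that satisfies \eqref{good}. From now on all probabilities are conditional on it, $C$ depends only on $\alpha$, and $h$ is smaller than a constant depending only on $\alpha$.

\paragraph{The threshold.}
By the Cauchy--Schwarz inequality, $1\leq\sum_i\E\|X_i\|_\infty^2\leq\sqrt N\kappa$, so this sum is also at most $N\kappa^2$. Lemma~\ref{nem} therefore gives $\E\|S\|_\infty\leq4\kappa\sqrt{NL}$ and $\E\|Q-\Gamma\|_\infty\leq6\kappa\sqrt L$. By Markov's inequality, the event
\[
\mathcal{E}=\big\{\|Q-\Gamma\|_\infty+N^{-1/2}\|S\|_\infty\leq h^4/L^2\big\}
\]
has probability at least $1-10h$. On $\mathcal{E}$ we have $\|\Gh-\Gamma\|_\infty\leq h^4/L^2$.

Let $G(u)=\PP(\max Z_\Gamma>u)$. By Lemma~\ref{shift}, $G$ is continuous and changes by at most $2h$ over any interval of length $w$. Choose $t$ with
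\[
G(t)=\alpha+8h.
\]
Both $G(t)$ and $1-G(t)$ are bounded away from zero, so $\E|\max Z_\Gamma|\leq\sqrt{2L}$ and Markov's inequality give $|t|\leq C\sqrt L$. Thus on $\mathcal{E}$, for every $s$, we have $\Gh_{ss}>0$ and
\begin{equation}\label{student}
\big|t\,\Gh_{ss}^{1/2}-t\big|\leq Ch^4L^{-3/2}\leq w.
\end{equation}

\paragraph{The critical value.}
Let $\PP^*$ denote probability given all the data. On $\mathcal{E}$, \eqref{student} and Lemma~\ref{interp}(a) yield
\[
\PP^*(\D_b>t)\geq\PP^*(\max Z_{\Gh}>t+w)\geq G(t+3w)-Ch^2\geq\alpha+2h-Ch^2\geq\alpha+h.
\]
The event $c_{r,\alpha}\leq t$ requires that at most a fraction $\alpha$ of the $\D_b$ exceed $t$. By Chebyshev's inequality,
\begin{equation}\label{crit}
\PP(\mathcal{E},\ c_{r,\alpha}\leq t)\leq1/(4Bh^2),
\end{equation}
where both sides are zero if $B=\infty$.

\paragraph{The statistic.}
On $\mathcal{E}$, \eqref{good} and \eqref{student} show that $\D>t$ implies $\max S>t-2w$. Apply Lemma~\ref{interp}(b) to $Y_i=X_i-\E X_i$, which sum to $S$ and satisfy $\kappa_Y\leq4\kappa$. This gives
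\begin{equation}\label{stat}
\PP(\mathcal{E},\ \D>t)\leq\PP(\max Z_\Sigma>t-4w)+Ch.
\end{equation}
In case (i), $G(t-4w)\leq\alpha+16h<1/2$, so Lemma~\ref{median} bounds the probability on the right by $\alpha+16h$. In case (ii), Lemma~\ref{interp}(a) bounds it by $G(t-6w)+Ch^2\leq\alpha+Ch$.

Adding $\PP(\mathcal{E}^c)$, \eqref{crit} and \eqref{stat}, we obtain
\[
\PP(\D>c_{r,\alpha})\leq\alpha+Ch+1/(4Bh^2)
\]
for every training sample that satisfies \eqref{good}. Averaging over $\xtr$ completes the proof. \qed

\section{Proof of Theorem~\ref{main}}

By the definition of $U$, the event $\{\Kcv-K_n>U\}$ equals $\{\Kmin>K_n\}$. It is empty if $K_n=p_n$, and otherwise it implies that model $K_n$ is rejected. Since $\delta^{(i)}_{r,s}$ is affine in $\xte_i$,
\begin{equation}\label{risk}
N\Delta_{r,s}=\sum_i\|\mu_i-\widehat\mu_{r,i}\|^2-\sum_i\|\mu_i-\widehat\mu_{s,i}\|^2.
\end{equation}
Summing segment by segment gives $\sum_i\|\widehat\mu_{r,i}\|^2=\mathcal{C}^2_{\xtr}(\Th_r)$ and $\sum_i\mu_i^\top\widehat\mu_{r,i}=\mathcal{C}_{\mu\xtr}(\Th_r)$. The left side of \eqref{variation} is therefore $N\Delta_{K_n,s}$, and Theorem~\ref{general} applies with $r=K_n$ and $a_n=0$. \qed

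\section{Proof of Proposition~\ref{counter}}

Let $8$ divide $N$. We describe a sequence that is constant on each quarter of $\{1,\ldots,N\}$ by its four values. Take $\mu=(0,0,1,1)$, $u=(1,-1,-1,1)$ and $\theta=N^{-3}$. In both samples let $\varepsilon_i=u_i\zeta_i$, where the $2N$ variables $\zeta_i$ are independent, equal to $\theta-1/N$ with probability $N^{-2}$, and equal to $\theta$ otherwise. The errors are centered, have a common positive variance, and are at most $1/N$ in absolute value.

Let $P_{\mathcal{T}}$ be the orthogonal projection onto the sequences that are constant between the cut points $\mathcal{T}$, and put
\[
R(\mathcal{T})=\|\mu-P_{\mathcal{T}}\xtr\|^2=\|\mu-P_{\mathcal{T}}\mu\|^2+\|P_{\mathcal{T}}\varepsilon^{\rm tr}\|^2.
\]
As $\mu$ is a fixed sequence, $R$ is a function of the training sample. If $R(N/4)\leq R(3N/4)$, the algorithm returns $\Th_1=(N/4)$ and $\Th_2=(3N/4,7N/8)$. Otherwise it returns the mirror images $\Th_1=(3N/4)$ and $\Th_2=(N/8,N/4)$. The extra cut at $7N/8$ or $N/8$ leaves $P_{\mathcal{T}}\mu$ unchanged and cannot decrease $\|P_{\mathcal{T}}\varepsilon^{\rm tr}\|$. Hence $R(\Th_1)\leq R(\Th_2)$ always, and \eqref{variation} holds by \eqref{risk}.

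Up to a uniform error $O(1/N)$ and a possible reflection, the validation losses of models $0$, $1$ and $2$ are
\[
\tfrac14(1,1,1,1),\qquad\tfrac19(0,4,1,1),\qquad\tfrac19(1,1,4,0).
\]
No two of these differ by a constant, so all $\widehat\sigma_{r,s}$ and $\sigma_{r,s}$ are bounded away from zero for large $N$. The $\eta^{(i)}_{r,s}$ are thus uniformly bounded, and \eqref{orig} holds. Moreover $\widehat\Delta_{0,1}\to1/12$, so the statistic for $r=0$ tends to infinity, while $c_{0,\alpha}$ is a fixed quantile of the maximum of two standard normal variables and stays bounded. Model $0$ is therefore rejected for large $N$.

With probability at least $1-2/N$, every $\zeta_i$ equals $\theta$. Both samples then equal $(\theta,-\theta,1-\theta,1+\theta)$, and $R(N/4)=R(3N/4)$ by symmetry, so the algorithm takes its first branch. Comparing the two residual sums of squares gives
\[
\widehat\Delta_{1,2}=\frac{(1+2\theta)^2-(1-2\theta)^2}{12}=\frac{2\theta}3>0.
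\]
For $r=1$ the bootstrap statistic is a single centered normal variable, so $c_{1,\alpha}\leq0$ whenever $\alpha\geq1/2$. Model $1$ is then rejected too, and $\PP(\Kmin>K_n)\to1$. \qed

\end{document}
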